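# The Solution Sets of Multi-objective Max-min Problems with Positive, Strictly Convex Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—The aggregate homotopy method for multi-objective programming aims at minimal weak efficient solutions, which minimize $\max_i\lambda_if_i(x)$ over both the point $x$ and the weights $\lambda$. We ask what the set of these solutions looks like when the $p$ objectives are strictly convex quadratics that are positive on $\mathbb R^n$. For $p\le3$ it is finite, without constraints or with linear ones. For every $p\ge5$ it can be a closed curve on which no constraint is active. When $p$ and $n$ are unrestricted, the unconstrained solution sets are, up to homeomorphism, exactly the nonempty real projective algebraic sets. In particular, every closed smooth manifold occurs. The case $p=4$ remains open.**

***Index Terms*—multi-objective optimization, minimal weak efficient solution, aggregate function, real algebraic set**

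## I. Introduction

Probability-one homotopies [1] are the basis of the combined homotopy interior point method for nonlinear programming [2]. Lin, Zhu and Sheng [3] applied this method to convex multi-objective programs by linear weighting. He, Dong, Tan and Liu [4] used a weighted maximum instead, kept the weights as unknowns, and smoothed the maximum by the aggregate function. They tested their homotopy on convex quadratic objectives. This paper studies the set that their method is meant to reach.

Let $\Omega=\{x\in\mathbb R^n: g_j(x)\le0,\ j=1,\dots,m\}$, where $\Omega=\mathbb R^n$ is allowed. Let $\Lambda=\{\lambda\in\mathbb R^p:\lambda\ge0,\ \sum_i\lambda_i=1\}$, let $\Lambda^{++}$ be its relative interior, and write $\lambda^2=(\lambda_1^2,\dots,\lambda_p^2)$.

**Definition 1.1** [4] A *minimal weak efficient solution* is an optimal pair $(x,\lambda)$ of

$$\min_{x\in\Omega,\ \lambda\in\Lambda}\ \max_{1\le i\le p}\lambda_if_i(x).\tag{1.1}$$

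The set of these pairs is denoted by $\mathcal M$.

For strictly convex objectives, each fixed weight gives at most one minimizer. Problem (1.1) is not jointly convex, however, and it may have several solutions. We ask: *for positive, strictly convex quadratic objectives, must $\mathcal M$ be finite? If not, what can it be?*

Eliminating $\lambda$ turns (1.1) into the maximization of $\sum_i1/f_i$. The closest known results all suggest finiteness.

- For $n=1$ this sum has at most $2p-1$ critical points. This is a case of a conjecture of Gabrielov, Novikov and Shapiro [5], proved by Duan [6] and Oliveira [7].
- Enciso and Peralta-Salas [8] proved that finitely many Coulomb charges of one sign in $\mathbb R^3$ have finitely many equilibria.
- Améndola and Rodriguez [9] and Okuno [10] proved that every Gaussian mixture $\sum_ie^{-f_i}$ has finitely many critical points, for all $p$ and $n$.

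For (1.1) the answer depends on $p$. Finiteness holds for $p\le3$ on polyhedra (Theorem 3.1). It fails for $p\ge5$ even without constraints (Theorem 3.2). With enough objectives, every nonempty real projective algebraic set occurs (Theorem 3.3).

Several tools come from other work. Critical points are parametrized by weights as in the ridgeline of Ray and Lindsay [11]. A curve of critical points is excluded by complexifying it, as in [8]. The value functions used below belong to Bessmertnyĭ's class [12], whose description by positive kernels is developed in [13]. The idea of obtaining finite-dimensional realizations from an Archimedean cone of Hermitian kernels comes from [14]. Here the realization must also be definite and have a prescribed gradient along a whole torus.

Section II collects the preliminaries. Section III proves the three theorems. Section IV shows which solutions can survive aggregate smoothing and gives an example.

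## II. Preliminaries

We use one assumption on the objectives.

(H) Each $f_i$ is a strictly convex quadratic and is positive on $\mathbb R^n$.

Equivalently, $f_i(x)=y^TQ_iy$ with $y=(1,x)$ and $Q_i\succ0$.

**Definition 2.1** A *system* is a list of real symmetric matrices $Q_1,\dots,Q_p\succeq0$ of order $n+1\ge1$ with $\sum_iQ_i\succ0$. It is *definite* if every $Q_i\succ0$. Its *value function* is

$$R(w)=\min_{x\in\mathbb R^n}\sum_iw_if_i(x),\qquad w>0,$$

and the minimizer is denoted by $x(w)$. For a definite system, these are defined for all nonzero $w\ge0$.

Put $Q(w)=\sum_iw_iQ_i$. Let $A(w)=\sum_iw_iA_i$ be its lower right $n\times n$ block, and let $e_0=(1,0,\dots,0)^T$. All half-planes below are bounded by lines through $0\in\mathbb C$.

**Lemma 2.1**

(1) The functions $x(w)$ and $R(w)$ are rational with denominator $\det A(w)$, and $R$ is homogeneous of degree one. If $w\in\mathbb C^p$ and $\det A(w)\ne0$, then $y=(1,x(w))$ satisfies

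$$Q(w)y=R(w)e_0,\qquad \partial_iR(w)=y^TQ_iy,\qquad R(w)=\sum_iw_i\,y^*Q_iy.\tag{2.1}$$

(2) $A(w)$ is invertible when all $w_i$ lie in one open half-plane. For fixed $w^0>0$, the value functions with $R(w^0)\le2$ are uniformly bounded in $C^2$ on each compact subset of the open orthant, independently of $n$.

(3) Let $R_1,\dots,R_q$ be value functions, and let $F_1(\xi),\dots,F_q(\xi)$ be the objectives of a system. Then $\min_\xi\sum_aR_a(w)F_a(\xi)$ is the value function of a system whose variables include $\xi$. This system is definite if the systems of all the $R_a$ are. Positive linear combinations are a special case.

Proof: (1) For $w>0$, the first identity is the optimality condition and the second is the envelope theorem. Both extend as identities of rational functions. Multiplying the first by $y^*$ gives the third.

(2) A scalar multiple of $A(w)$ has positive definite Hermitian part, so $A(w)$ is invertible. By (2.1), $R$ is holomorphic with positive real part on $\{\operatorname{Re}w_i>0\text{ for all }i\}$. Such functions, if bounded at one point, are locally uniformly bounded by the Schwarz lemma. Cauchy's estimates give the claim.

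(3) Write $F_a(\xi)=\sum_b\ell_{ab}(1,\xi)^2$ with linear forms $\ell_{ab}$. Let $Q^a_i(\cdot)$ be the quadratic forms of a system for $R_a$. Since $\min_{x'}\sum_iw_iQ_i^a(t,x')=t^2R_a(w)$, the objectives

$$\sum_{a,b}Q^a_i\big(\ell_{ab}(1,\xi),x_{ab}\big),\qquad i=1,\dots,p,$$

in the variables $\xi$ and $x_{ab}$ have the stated properties. ∎

**Lemma 2.2** Assume (H). Put $h=(\sum_i1/f_i)^{-1}$ and $\ell_i=h/f_i$. Then $\mathcal M$ consists of the pairs $(x,\ell(x))$ where $x$ minimizes $h$ on $\Omega$. If $\Omega=\mathbb R^n$, these are the pairs $(x(\lambda^2),\lambda)$ where $\lambda$ minimizes $R(\lambda^2)$ on $\Lambda$.

Proof: Fix $x$. If $\max_i\lambda_if_i\le h$, then $\lambda\le\ell$, and so $\lambda=\ell$. Hence $\max_i\lambda_if_i$ has minimum $h$ on $\Lambda$, attained only at $\ell$. By the Cauchy–Schwarz inequality, the same holds for $\sum_i\lambda_i^2f_i$. Minimizing the latter expression first in $x$ gives the last statement. ∎

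**Lemma 2.3** There are value functions $\gamma_N$ of two weights, $N\ge1$, with $\gamma_N(\alpha^2,\beta^2)\ge\alpha\beta$ for $\alpha,\beta>0$. Moreover, $\gamma_N(\alpha^2,\beta^2)\to\alpha\beta$ locally uniformly on the complex domain $\operatorname{Re}(\alpha/\beta)>0$.

Proof: Use the classical arithmetic–harmonic iteration. Start from $a_0=\alpha^2$ and $b_0=\beta^2$, and put

$$a_{N+1}=\frac{a_N+b_N}2,\qquad b_{N+1}=\frac{2a_Nb_N}{a_N+b_N}=2\min_\xi\,[a_N\xi^2+b_N(1-\xi)^2].$$

By Lemma 2.1(3), $\gamma_N=a_N$ is a value function of $(a_0,b_0)$. Both claims follow from

$$\frac{a_N-\alpha\beta}{a_N+\alpha\beta}=\Big(\frac{\alpha-\beta}{\alpha+\beta}\Big)^{2^N}.\qquad∎$$

Let $\omega=e^{2\pi\mathrm i/5}$ and $0<\rho<1/2$. For $z\in\mathbb C\setminus\{0\}$ put

$$m_j(z)=1+\rho(z\omega^{-j}+z^{-1}\omega^j),\qquad j=0,\dots,4.$$

These numbers are positive on the unit circle $\mathbb T$. For all $z$,

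$$\sum_jm_j=5,\qquad\sum_jm_j^2=5(1+2\rho^2),\qquad\sum_jm_j^2\omega^{\pm j}=10\rho z^{\pm1}.\tag{2.2}$$

Let $Z$ be the set of $z\neq0$ for which the five numbers $m_j(z)^2$ lie in a closed half-plane. A *quadrant* is a closed sector with vertex $0$ and angle $90^\circ$.

**Lemma 2.4** $Z$ is a compact subset of $\mathbb C\setminus\{0\}$. It contains $\mathbb T$ and is invariant under $z\mapsto1/\bar z$. If $\rho$ is small, then for each $z\in Z$ the $m_j(z)$ are nonzero and lie in one quadrant, with at least one of them in its interior.

Proof: As $z\to0$ or $z\to\infty$, the vector $(m_j^2)$ tends projectively to $(\omega^{\pm2j})$, whose entries lie in no closed half-plane. Thus $Z$ is compact. The next two claims follow from positivity on $\mathbb T$ and from $m_j(1/\bar z)=\overline{m_j(z)}$.

Call $\mu\in\mathbb C^5$ *split* if there are a quadrant $\Sigma$ and a nonempty proper index set $J$ with $\mu_j\in\Sigma$ for $j\in J$ and $\mu_j\in-\Sigma$ for $j\notin J$. The split vectors form a closed cone.

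No nonzero vector $\mu_j=\alpha+\beta\omega^{\pm j}$ is split. This is clear if $\beta=0$. Otherwise the $\mu_j$ are the vertices of a regular pentagon, and all differences $\mu_j-\mu_l$ with $j\in J$, $l\notin J$ would lie in $\Sigma$. We may assume $|J|\ge3$. There are two cases.

i) Some $l\notin J$ has both neighbours in $J$. The two edges at $\mu_l$ make an angle of $108^\circ$, which is impossible.

ii) The complement of $J$ is an adjacent pair, say $\{0,1\}$. Then $\mu_2-\mu_0$ and $\mu_4-\mu_1$ make an angle of $108^\circ$, which is again impossible.

Dropping the smaller of the terms in $z$ and $z^{-1}$ turns $m(z)$ into such a vector $\mu$, with $|m(z)-\mu|\le\rho|\mu|$. By compactness of the unit sphere, no $m(z)$ is split when $\rho$ is small.

For $z\in Z$, the $m_j$ lie in $\Sigma\cup-\Sigma$ for some quadrant $\Sigma$. Since $m(z)$ is not split, they are nonzero and lie in only one of the two quadrants. If they all lay on its boundary and occupied both rays, $m(z)$ would be split by an adjacent quadrant. If they all lie on one ray, we rotate the quadrant. ∎

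We fix such a $\rho$. Two standard results are also needed.

**Lemma 2.5** (Riesz calculus, see [15, VII.4]) Let $T$ be a bounded operator on a complex Banach space, with spectrum in $Z$. Let $g$ be a rational function without poles in an open set $O\supset Z$. If the cycle $\Gamma\subset O\setminus Z$ has winding number $1$ on $Z$ and $0$ outside $O$, then $g(T)=\frac1{2\pi\mathrm i}\int_\Gamma g(a)(a-T)^{-1}da$.

**Lemma 2.6** (Nash–Tognoli theorem, see [16, 17]) Every closed smooth manifold is diffeomorphic to a nonsingular algebraic subset of some $\mathbb{RP}^m$.

## III. Main Results

**Theorem 3.1** (three objectives) Assume (H) and $p\le3$. Then $h$ has finitely many critical points in $\mathbb R^n$. If $\Omega$ is $\mathbb R^n$ or a polyhedron, then $\mathcal M$ is finite.

Proof: Replacing $f_1$ by two copies of $2f_1$ does not change $h$, so we take $p=3$. Suppose there are infinitely many critical points. A smooth semialgebraic function has finitely many critical values. After scaling, infinitely many critical points therefore have $h=1$.

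At such a point put $\lambda=\ell(x)$. Since $\nabla h=\sum_i\lambda_i^2\nabla f_i$, we have $x=x(\lambda^2)$, so different points give different $\lambda$. With $S=\lambda_1+\lambda_2+\lambda_3$, these weights satisfy the homogeneous equations

$$R(\lambda^2)=S^2,\qquad\lambda_i\,(\partial_iR)(\lambda^2)=S\quad(i=1,2,3).\tag{3.1}$$

Hence there is an irreducible curve $X\subset\mathbb{CP}^2$ such that $\det A(\lambda^2)$ has finitely many zeros on $X$ and (3.1) holds at all other points of $X$.

Let $\lambda\in X$ have $\lambda_1=0$. If $\det A(\lambda^2)\ne0$, then (3.1) gives $S=0$, and (2.1) gives $\lambda_2^2(Q_2+Q_3)y=0$. This is impossible. Thus $\det(\lambda_2^2A_2+\lambda_3^2A_3)=0$. As $A_2,A_3\succ0$, both $\lambda_2$ and $\lambda_3$ are nonzero, and $\lambda_3/\lambda_2$ is purely imaginary.

In particular, $(0:0:1)\notin X$. In the chart $\lambda=(u,1,v)$, the equation of $X$ therefore has the form

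$$v^m+(au+b)v^{m-1}+\dots=0,\qquad m\ge1.$$

At $u=0$, all its roots are nonzero and purely imaginary. For small real $u\ne0$, every root $v$ gives a point where (3.1) holds. By (2.1),

$$(1+u+v)^2=u^2\,y^*Q_1y+y^*Q_2y+v^2\,y^*Q_3y.$$

Taking imaginary parts and dividing by $2\operatorname{Im}v\ne0$, we obtain

$$1+u+\operatorname{Re}v=(\operatorname{Re}v)\,y^*Q_3y.$$

The left side is close to $1$, so $\operatorname{Re}v>0$. The sum of the real parts of the roots is thus an affine function of $u$ that vanishes at $0$ and is positive on both sides. This is a contradiction.

Finally, a minimizer on a polyhedron is a critical point of the restriction of $h$ to the affine hull of a face. The restricted objectives satisfy (H), and there are finitely many faces. ∎

We now construct infinite solution sets. By Lemma 2.2, we want $R(\lambda^2)$ to touch $(\sum_i\lambda_i)^2$ from above along a prescribed set. Lemma 2.3 will do this approximately. The main task is to remove the error with finitely many variables while keeping the system definite.

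Fix $d\ge1$ and $p=5d$. Write the indices as $i=(k,j)$, where $k=1,\dots,d$ is the *block* and $j=0,\dots,4$. Put

$$\lambda_{kj}(z)=\frac{m_j(z_k)}{5d},\qquad w(z)=\lambda(z)^2,\qquad\Theta=\lambda(\mathbb T^d)\subset\Lambda^{++}.$$

The map $z\mapsto\lambda(z)$ embeds the torus $\mathbb T^d$. By (2.2), the sum of the $w_i(z)$ over a block is a positive constant, the same for every block. Also by (2.2), there are constant vectors $v_0,\dots,v_d$, with $v_0$ a positive multiple of $(1,\dots,1)$, such that

$$v_0\cdot w(z)=1,\qquad v_k\cdot w(z)=z_k,\qquad\bar v_k\cdot w(z)=z_k^{-1}.\tag{3.2}$$

The dot product here is bilinear.

Let $\mathcal A$ be the complex span of the products $g_1(z_1)\cdots g_d(z_d)$ of rational functions without poles on $Z$. We regard its elements as functions on $\mathbb T^d$. By Lemma 2.4, $\mathcal A$ is closed under conjugation and contains $z_k^{\pm1}$ and $1/\lambda_i(z)$.

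A *kernel* is a finite sum of terms $g(z)\overline{g'(\zeta)}$ with $g,g'\in\mathcal A$. It is *Hermitian* if $K(\zeta,z)=\overline{K(z,\zeta)}$, and *positive* if it is a sum of terms $g(z)\overline{g(\zeta)}$. A *tuple* is a list $K=(K_1,\dots,K_p)$ of Hermitian kernels, and it is positive if all its entries are.

**Definition 3.1** A tuple $K$ *represents* $\varphi\in\mathcal A^p$ if $K_i(z,z)=\varphi_i(z)$ for all $i$ and $w(z)\cdot K(z,\zeta)$ does not depend on $\zeta$. It is *null* if it represents $0$. It is *definite on* a finite-dimensional space $Y\subset\mathcal A$ if $K_i(z,\zeta)=y(\zeta)^*Q_iy(z)$, where the entries of $y$ form a basis of $Y$ and every $Q_i$ is Hermitian positive definite.

**Lemma 3.1**

(1) If a system has $y(z)=(1,x(w(z)))$ with entries in $\mathcal A$, then the tuple $y(\zeta)^TQ_iy(z)$ represents $\nabla R(w(z))$.

(2) If $K$ represents $\varphi$ and is definite on a space containing $1$, then some definite system has $\nabla R(w(z))=\varphi(z)$ on $\mathbb T^d$.

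(3) Every real $\varphi\in\mathcal A^p$ with $w\cdot\partial\varphi/\partial z_k=0$ for all $k$ is represented by a tuple $K[\varphi]$. The map $\varphi\mapsto K[\varphi]$ extends linearly to all holomorphic germs on $Z^d$. It carries uniform convergence near $Z^d$ to uniform convergence near $Z^{2d}$.

Proof: (1) follows from (2.1).

(2) Choose the basis $y=(1,x(z))$. The linear independence of its entries gives $Q(w(z))y(z)=(w\cdot\varphi)(z)\,e_0$. Define $f_i(x)=(1,x)^*Q_i(1,x)$ on $\mathbb C^n=\mathbb R^{2n}$. These objectives satisfy (H), the point $x(z)$ minimizes $\sum_iw_i(z)f_i$, and $f_i(x(z))=\varphi_i(z)$.

(3) Put $E(z,\zeta)=\frac12w(z)\cdot(\varphi(z)-\varphi(\zeta))$. Replacing $z_k$ by $\zeta_k$ one coordinate at a time, write $E=\sum_k(z_k-\zeta_k)E_k$ with divided differences $E_k$. By partial fractions, each $E_k$ is a kernel. On the diagonal, $E_k=\frac12w\cdot\partial\varphi/\partial z_k=0$. Set

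$$K[\varphi]=\frac{\varphi(z)+\varphi(\zeta)}2+\sum_kE_k(z,\zeta)(v_k-\zeta_kv_0)+\sum_k\zeta_kE_k(\zeta,z)(v_0-z_k\bar v_k).$$

Since $E$ is real on the torus, the last sum is the Hermitian transpose of the preceding one. The diagonal of $K[\varphi]$ is $\varphi$, and (3.2) gives $w(z)\cdot K[\varphi]=w(z)\cdot\varphi(z)$. The same formula defines the extension, and Cauchy's estimates give its continuity. ∎

Write $E\preceq F$ if $F-E$ is the sum of a positive tuple and a null tuple. Let $[g]$ be the tuple with every entry equal to $g(z)\overline{g(\zeta)}$. Define the positive tuple $U$ by

$$U_{kj}=1+z_k/\zeta_k+\zeta_k/z_k.$$

Call a space $Y$ *good* if $CU+H$ is definite on $Y$ for some $C>0$ and some null $H$. A sum of good spaces is good.

**Lemma 3.2** Every finite subset of $\mathcal A$ lies in a good space. Moreover, for each $a\in\mathbb C\setminus(Z\cup\{0\})$ there are constants $C$ and $C_a$ such that, for all $g\in\mathcal A$ and all $k$,

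$$[z_k^{\pm2}g]\preceq C\big([g]+[z_k^{\pm1}g]\big),\qquad\Big[\frac g{z_k-a}\Big]\preceq C_a\sum_{r=0}^4\big[(z_k-a)^rg\big].\tag{3.3}$$

Proof: We begin with a general observation. Suppose a null tuple has entries $\sum_{r,s\le m}h^i_{rs}g_r(z)\overline{g_s(\zeta)}$, where the matrices $h^i$ are Hermitian and all the *leading coefficients* $h^i_{mm}$ are positive. Then $h^i+C\operatorname{diag}(1,\dots,1,0)\succ0$ for large $C$. This has two consequences:

- (a) $[g_m]\preceq C'\sum_{r<m}[g_r]$, where $C'$ depends only on the matrices $h^i$;
- (b) if $g_0,\dots,g_{m-1}$ lie in a good space $Y$, then $Y+\mathbb Cg_m$ is good.

Call a tuple $c$ a *relation* if $w(z)\cdot c(z,\zeta)=0$. The product of a relation and a Hermitian kernel vanishing on the diagonal is null. The constant vector $\sigma^k$, equal to $1-d$ in block $k$ and to $1$ elsewhere, is a relation. Suppose a relation is supported in block $k$ and has positive leading coefficients there. Adding a small positive multiple of $\sigma^kg_m(z)\overline{g_m(\zeta)}$ makes all $p$ leading coefficients positive. We make this adjustment in ii) and iii) below.

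i) *Monomials of degree at most one.* Add to $U$ the null tuple $\frac1d\sum_k\sigma^k(z_k/\zeta_k+\zeta_k/z_k-2)$. Every entry becomes $1+\frac1d\sum_k(z_k/\zeta_k+\zeta_k/z_k)$. Thus the span of $1$ and the $z_k^{\pm1}$ is good.

ii) *Other Laurent monomials.* Let $u=z_k$. By (2.2), the entries

$$c_{kj}=1+u(z)\overline{u(\zeta)}-\frac{1+2\rho^2}{2\rho}\Big(\omega^{-j}u(z)+\omega^j\overline{u(\zeta)}\Big)$$

define a relation supported in block $k$. It is a form in $(1,u)$ with leading coefficients $1$. Its conjugate serves for $u=z_k^{-1}$. Take any $u'=z_l^{\pm1}$, and multiply the adjusted relation by

$$\big(u'(z)\overline{u'(\zeta)}-1\big)\,g(z)\overline{g(\zeta)}.$$

This is a null tuple in $(g,gu,gu',guu')$ with positive leading coefficients. By (b) and induction on $\sum_k|\alpha_k|$, every Laurent monomial $z^\alpha$ lies in a good space. Taking $u'=u$ in (a) gives the first inequality of (3.3).

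iii) *Poles.* Let $a\notin Z\cup\{0\}$. The numbers $b_j=m_j(a)^2$ lie in no closed half-plane. Hence $t\cdot b=0$ for some real vector $t>0$, and $\operatorname{Im}(b_r\bar b_s)<0$ for some $r,s$. Put $u=1/(z_k-a)$ and $P_j=z_k^2u^4m_j(z_k)^2$. Each $P_j$ is a polynomial of degree at most four in $u$, and its coefficient of $u^4$ is $a^2b_j$.

Let $\tau(\alpha,\beta,\gamma)$ be the determinant with rows $(t\cdot\alpha,\alpha_r,\alpha_s)$, $(t\cdot\beta,\beta_r,\beta_s)$ and $(t\cdot\gamma,\gamma_r,\gamma_s)$. With $\epsilon_j$ the standard basis vectors of $\mathbb C^5$, put

$$c_{kj}=\mathrm i\,\tau\big(\epsilon_j,P(z),\overline{P(\zeta)}\big).$$

These kernels are Hermitian. They form a relation because $P(z)$ is proportional to block $k$ of $w(z)$. Their leading coefficients are $-2|a|^4t_j\operatorname{Im}(b_r\bar b_s)>0$.

The kernel $(1-z_k\bar\zeta_k)u(z)\overline{u(\zeta)}$ vanishes on the diagonal. It is a Hermitian form in $(1,u)$ with leading coefficient $1-|a|^2$, which is nonzero because $\mathbb T\subset Z$. Multiplying the adjusted relation by this kernel or by its negative gives a null tuple in $(1,u,\dots,u^5)$ with positive leading coefficients.

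Multiply once more by $g_0(z)\overline{g_0(\zeta)}$, where $g_0=(z_k-a)^4g$. Now (a) gives the second inequality of (3.3). By (b) and induction on the number of factors $z_k-a$ in the denominator, every element of $\mathcal A$ lies in a good space. ∎

By Lemma 3.2,

$$|E|=\inf\{s\ge0:-sU\preceq E\preceq sU\}$$

is a finite seminorm on tuples. The next lemma shows that errors which are small near $Z^{2d}$ are small in this seminorm.

**Lemma 3.3** The seminorm $|\cdot|$ extends to $p$-tuples of holomorphic germs on $Z^{2d}$, in such a way that $|E_\nu|\to0$ whenever $E_\nu\to0$ uniformly on a fixed neighbourhood of $Z^{2d}$.

Proof: Put $\|g\|=|[g]|^{1/2}$. This is a seminorm on $\mathcal A$, since $[g+g']\preceq(1+t)[g]+(1+t^{-1})[g']$ for all $t>0$. Conjugation preserves $U$, positivity and nullity, so $\|\bar g\|=\|g\|$. Let

$$\|g\|_1=\sum_{\alpha\in\{0,\dots,4\}^d}\|z^\alpha g\|.$$

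By the first inequality of (3.3), multiplication by $z_k^{\pm1}$ is bounded for $\|\cdot\|_1$. By the second, so is multiplication by $1/(z_k-a)$ for nonzero $a\notin Z$. Here we use that, for $0\le r\le4$, the function $z_k^r/(z_k-a)$ equals $a^r/(z_k-a)$ plus a polynomial of degree less than $r$.

Let $\mathcal B$ be the Banach completion of $\mathcal A/\{\|g\|_1=0\}$. Multiplication by $z_1,\dots,z_d$ defines commuting bounded operators $T_1,\dots,T_d$ on $\mathcal B$, with spectra in $Z$. Put $r(a)=\prod_k(a_k-T_k)^{-1}1\in\mathcal B$.

Let $L$ be a real linear functional on tuples with $|L(E)|\le|E|$. Extend it complex-linearly to lists of arbitrary kernels. Let $L_i(g,g')$ be its value on the list with $g(z)g'(\zeta)$ in place $i$ and zeros elsewhere. Then $|L_i(g,\bar g)|\le\|g\|^2$, and polarization gives $|L_i(g,g')|\le2\|g\|\|g'\|$. So $L_i$ extends to a bilinear form on $\mathcal B$ of norm at most $2$.

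For $E$ holomorphic on $O^{2d}$, with $O$ and $\Gamma$ as in Lemma 2.5, set

$$\tilde L(E)=\frac1{(2\pi\mathrm i)^{2d}}\int_{\Gamma^{2d}}\sum_iE_i(a,a')\,L_i\big(r(a),r(a')\big)\,da\,da'.$$

This depends only on the germ of $E$. By Lemma 2.5, it equals $L(E)$ on tuples. Also $|\tilde L(E)|\le C_O\max_i\sup_{O^{2d}}|E_i|$, with $C_O$ independent of $L$. Therefore $\sup_L|\tilde L(E)|$ is a seminorm with the required continuity. By the Hahn–Banach theorem, it equals $|E|$ on tuples. ∎

Our approximations will depend on two parameters. We write $g^{\delta,N}\Rightarrow g$ near a compact set if the following two conditions hold.

- For each small $\delta>0$, the functions converge uniformly as $N\to\infty$ on a complex neighbourhood of the set, which may depend on $\delta$.
- These limits extend holomorphically to one fixed neighbourhood, where they converge uniformly to $g$ as $\delta\to0$.

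By Lemma 3.3, $E^{\delta,N}\Rightarrow0$ near $Z^{2d}$ implies $\lim_{\delta\to0}\lim_{N\to\infty}|E^{\delta,N}|=0$.

**Lemma 3.4** There are a function $B$, constants $c,\kappa>0$, and definite systems with value functions $R_{\delta,N}$ such that:

(1) $R_{\delta,N}(\lambda^2)\ge B(\lambda)\ge1+c\operatorname{dist}(\lambda,\Theta)^2$ on $\Lambda$, and $B=1$ on $\Theta$;

(2) $R_{\delta,N}(\lambda^2)\Rightarrow B(\lambda)$ near every compact $V\subset\Lambda^{++}$;

(3) $\varphi^{\delta,N}=\nabla R_{\delta,N}(w(z))$ belongs to $\mathcal A^p$, and $\varphi_i^{\delta,N}\Rightarrow1/\lambda_i(z)$ near $Z^d$;

(4) $\varphi^{\delta,N}$ is represented by $P^{\delta,N}+\kappa U+E^{\delta,N}$, where $P^{\delta,N}$ is positive and $E^{\delta,N}\Rightarrow0$ near $Z^{2d}$.

Proof: On $\mathbb R^5$ use the linear coordinates

$$S=\sum_j\mu_j,\qquad T=\sum_j\mu_j\omega^j,\qquad T'=\sum_j\mu_j\omega^{2j}.$$

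Block $k$ of $\lambda(z)$ has $S=1/d$, $T=\rho z_kS$ and $T'=0$. For $\xi\in\mathbb C=\mathbb R^2$, define

$$\begin{aligned}\Phi(\mu,\xi)={}&(1+\varepsilon^3\rho^4)S^2+\varepsilon^2|T|^2+\varepsilon^3|T'|^2\\&+(S^2+\varepsilon|T|^2)|\xi|^2-2\varepsilon(1+\varepsilon\rho^2)S\operatorname{Re}(T\bar\xi).\end{aligned}$$

Write $\Phi=\sum_{j,l}\mu_j\mu_lF_{jl}(\xi)$ with $F_{jl}=F_{lj}$. At $\varepsilon=0$, every $F_{jl}$ equals $1+|\xi|^2$. Fix $0<\varepsilon<1$ so small that all $F_{jl}$ satisfy (H). Direct minimization gives

$$b(\mu):=\min_\xi\Phi=S^2+\varepsilon^3\left(\frac{(|T|^2-\rho^2S^2)^2}{S^2+\varepsilon|T|^2}+|T'|^2\right),$$

with $b(0)=0$. At block $k$ of $\lambda(z)$, the minimizer is $\xi=\varepsilon\rho z_k$.

Let $B(\lambda)=d\sum_kb(\lambda_{k0},\dots,\lambda_{k4})$. On $\Lambda$ we have $d\sum_kS_k^2=1+d\sum_k(S_k-1/d)^2$. So $B\ge1$, with equality exactly on $\Theta$. Near $\Theta$, the quantities $S_k-1/d$, $|T_k|^2-\rho^2S_k^2$ and $T_k'$ control the distance to $\Theta$. Compactness now gives the constant $c$. By homogeneity, $B-(\sum_i\lambda_i)^2$ is nonnegative on the orthant and vanishes on $\Theta$. Hence $\partial_iB=2$ on $\Theta$.

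Define

$$R_N(w)=d\sum_k\min_{\xi_k}\Big(\sum_jw_{kj}F_{jj}(\xi_k)+\sum_{j\ne l}\gamma_N(w_{kj},w_{kl})F_{jl}(\xi_k)\Big).$$

By Lemma 2.1(3), this is the value function of a system $(Q_i)$ with separate variables for the separate blocks. Put

$$w_i^\delta=w_i+\delta\sum_{i'}w_{i'},\qquad R_{\delta,N}(w)=R_N(w^\delta).$$

This is the value function of the definite system $(Q_i+\delta\sum_{i'}Q_{i'})$. Lemma 2.3 and the positivity of the $F_{jl}$ give (1).

Consider the compact set $\mathcal Z=V\cup\lambda(Z^d)\subset\mathbb C^p$. No coordinate vanishes on it. So for small $\delta$, the functions

$$\lambda_i^\delta=\lambda_i\Big(1+\delta\lambda_i^{-2}\sum_{i'}\lambda_{i'}^2\Big)^{1/2}$$

are holomorphic on a fixed neighbourhood of $\mathcal Z$, and they tend to $\lambda_i$ there. Their squares are the $w_i^\delta$, where $w=\lambda^2$.

Let $z\in Z^d$, and let $\Sigma$ be the quadrant of Lemma 2.4 for block $k$. The total sum $\sum_iw_i(z)$ is $d$ times the sum over this block. It therefore lies in the interior of the half-plane $\{\alpha^2:\alpha\in\Sigma\}$, and so does each $w_{kj}^\delta$ for $\delta>0$. By continuity in $\delta$, each $\lambda_{kj}^\delta$ lies in the interior of $\Sigma$. Thus $\operatorname{Re}(\lambda_{kj}^\delta/\lambda_{kl}^\delta)>0$ on $\lambda(Z^d)$. The same is clear on $V$. By Lemma 2.3,

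$$\gamma_N(w_{kj}^\delta,w_{kl}^\delta)\Rightarrow\lambda_{kj}\lambda_{kl}\quad\text{near }\mathcal Z.$$

The minimum over $\xi_k$ and its minimizer are rational functions of these coefficients. They are holomorphic at the limit, because $S^2+\varepsilon|T|^2$, read as a polynomial in $\mu$, is positive on $V$ and equals $(1+\varepsilon\rho^2)/d^2$ on $\lambda(Z^d)$. Hence $R_{\delta,N}(\lambda^2)\Rightarrow B$ near $\mathcal Z$, and the minimizers $\xi_k$ converge as well. This proves (2).

Applying $(2\lambda_i)^{-1}\partial/\partial\lambda_i$ gives the limit in (3). The matrix $A$ of the system is block diagonal, and its $k$th block involves only the weights $w_{kj}^\delta$. These lie in an open half-plane when $z_k\in Z$. So all coordinates of the minimizer belong to $\mathcal A$, which completes (3).

Finally, the quadratic form of objective $(k,j)$ dominates that of $dF_{jj}(\xi_k)$. It therefore dominates that of $\kappa_0(1+|\xi_k|^2)$, with $\kappa_0>0$ independent of $\delta$ and $N$. So the kernel of Lemma 3.1(1) is $\kappa_0(1+\xi_k(z)\cdot\xi_k(\zeta))$ plus a positive kernel, where $\xi_k$ is read as a vector with two coordinates. Since

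$$\xi_k(z)\cdot\xi_k(\zeta)\Rightarrow\tfrac12\varepsilon^2\rho^2(z_k/\zeta_k+\zeta_k/z_k),$$

statement (4) holds with $\kappa=\kappa_0\varepsilon^2\rho^2/2$. ∎

**Theorem 3.2** (prescribed solution set) Let $G\in\mathbb C[z_1,\dots,z_d]$ have a zero on $\mathbb T^d$, where $G\equiv0$ is allowed. There are $n$ and $5d$ objectives on $\mathbb R^n$ satisfying (H) such that, for $\Omega=\mathbb R^n$,

$$\mathcal M=\{(x(w(z)),\lambda(z)):z\in\mathbb T^d,\ G(z)=0\}.$$

In particular, for every $p\ge5$ the set $\mathcal M$ can be a real analytic simple closed curve.

Proof: For real $w$, put

$$\Psi(w)=(v_0\cdot w)\left|G\Big(\frac{v_1\cdot w}{v_0\cdot w},\dots,\frac{v_d\cdot w}{v_0\cdot w}\Big)\right|^2.$$

This function is homogeneous of degree one, and it is smooth and nonnegative on the open orthant. By (3.2), $\Psi(w(z))=|G(z)|^2$, and the entries of $\nabla\Psi(w(z))$ are Laurent polynomials.

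Choose $r>0$ so that $V=\{\lambda\in\Lambda:\operatorname{dist}(\lambda,\Theta)\le r\}$ lies in $\Lambda^{++}$. Let $w^0=w(1,\dots,1)$. By Lemma 2.1(2), one constant $M$ bounds the Hessian of $\lambda\mapsto\hat R(\lambda^2)$ on $V$ for every value function with $\hat R(w^0)\le2$. Fix $0<s\le1/4$ with

$$sM\le c/2,\qquad(1-s)(1+cr^2)>1.\tag{3.4}$$

i) *Exact gradients on the torus.* For $\eta>0$ let

$$\psi_i=\frac1s\Big(\frac1{\lambda_i(z)}+\eta\,\partial_i\Psi(w(z))-\varphi_i^{\delta,N}(z)\Big).$$

The vector $(1/\lambda_i(z))$ is the gradient of $(\sum_i\sqrt{w_i})^2$ at $w(z)$. Thus $\psi$ is the gradient, along $w(z)$, of a function homogeneous of degree one. By Euler's identity, it satisfies the hypothesis of Lemma 3.1(3).

Take $\eta$ and $\delta$ small, and then $N$ large. By Lemmas 3.3 and 3.4, we can arrange that

$$|E^{\delta,N}+K[\psi]|<\kappa/2,\qquad w^0\cdot(\varphi^{\delta,N}+\psi)(1,\dots,1)\le2,\tag{3.5}$$

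and that, on $V$,

$$\big\|\nabla_\lambda^2\big((1-s)(R_{\delta,N}(\lambda^2)-B(\lambda))-\eta\Psi(\lambda^2)\big)\big\|\le c/2.\tag{3.6}$$

By (3.5) and Lemma 3.4(4), $\varphi^{\delta,N}+\psi$ is represented by $P+\frac\kappa2U$ for some positive tuple $P$. Choose a good space $Y$ containing $1$ and all the functions that occur in $P$. After a null tuple is added, $\frac\kappa2U$ becomes definite on $Y$, and so does $P+\frac\kappa2U$.

Lemma 3.1(2) gives a definite system with $\nabla\hat R(w(z))=\varphi^{\delta,N}+\psi$. By (3.5) and Euler's identity, $\hat R(w^0)\le2$. Put

$$R=(1-s)R_{\delta,N}+s\hat R.$$

This is the value function of a definite system. On $\mathbb T^d$ it satisfies

$$\partial_iR(w(z))=\frac1{\lambda_i(z)}+\eta\,\partial_i\Psi(w(z)),\qquad R(w(z))=1+\eta|G(z)|^2.\tag{3.7}$$

ii) *Global minimality.* On $\Lambda\setminus V$, Lemma 3.4(1) and (3.4) give $R(\lambda^2)\ge(1-s)(1+cr^2)>1$. On $V$, consider

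$$\Delta(\lambda)=R(\lambda^2)-1-\eta\Psi(\lambda^2)-(1-s)(B(\lambda)-1).$$

By (3.7), $\Delta$ and its first derivatives along $\Lambda$ vanish on $\Theta$. Also, $\Delta$ is the function differentiated in (3.6) plus $s(\hat R(\lambda^2)-1)$. Its Hessian therefore has norm at most $c$ on $V$.

Taylor's formula from a nearest point of $\Theta$ gives $\Delta\ge-\frac c2\operatorname{dist}(\lambda,\Theta)^2$. Hence

$$R(\lambda^2)\ge1+\eta\Psi(\lambda^2)+\frac c4\operatorname{dist}(\lambda,\Theta)^2\qquad(\lambda\in V).$$

Together with (3.7), this shows that $R(\lambda^2)$ has minimum $1$ on $\Lambda$, attained exactly at the points $\lambda(z)$ with $G(z)=0$. Lemma 2.2 gives the formula for $\mathcal M$.

For the last assertion take $d=1$ and $G\equiv0$. To increase $p$, replace $f_1$ by two copies of $2f_1$ as often as needed. ∎

**Theorem 3.3** (classification) With $p$ and $n$ unrestricted, the sets $\mathcal M$ of unconstrained problems satisfying (H) are, up to homeomorphism, exactly the nonempty real projective algebraic sets. Every nonempty algebraic subset of $\mathbb{RP}^m$ occurs with $p=5(m+1)^3$, whatever its degree. Every nonempty closed smooth manifold occurs up to diffeomorphism.

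Proof: Under (H), the function $h$ is coercive and has a minimum $h_0>0$. By Lemma 2.2 and homogeneity, $R(\lambda^2)\ge h_0(\sum_i|\lambda_i|)^2$ for every real $\lambda\ne0$. So the equation $R(\lambda^2)=h_0(\sum_i\lambda_i)^2$ holds exactly at the nonzero multiples of optimal weights. Its denominator $\det A(\lambda^2)$ has no zero in $\mathbb{RP}^{p-1}$. It therefore defines a projective algebraic set homeomorphic to $\mathcal M$.

Conversely, let $X\subset\mathbb{RP}^m$ be a nonempty algebraic set. The positive definite forms

$$q_a(\xi)=\xi_a^2+\sum_{j=0}^m\xi_j^2,\qquad a=0,\dots,m,$$

have no common zero in $\mathbb{CP}^m$. With $d=(m+1)^3$, the functions $t_{ajl}=\xi_j\xi_l/q_a(\xi)$ define a smooth embedding $\iota:\mathbb{RP}^m\to(\mathbb{RP}^1)^d$.

Consider the subvariety of $\mathbb{CP}^m\times(\mathbb{CP}^1)^d$ given by the equations of $X$ and the homogenized equations $t_{ajl}q_a=\xi_j\xi_l$. Its projection $X'$ to $(\mathbb{CP}^1)^d$ is algebraic. Let $(\xi,t)$ be a point of the subvariety with $t$ real, and choose $a$ with $q_a(\xi)\ne0$. All the ratios $\xi_j\xi_l/q_a(\xi)$ are real, so $\xi$ is a real projective point. Hence $\xi\in X$ and $t=\iota(\xi)$. The real points of $X'$ are thus exactly $\iota(X)$.

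A Möbius map identifies $\mathbb{RP}^1$ with $\mathbb T$. Then $\iota(X)$ becomes the common zero set in $\mathbb T^d$ of finitely many polynomials $G_\nu$. On $\mathbb T^d$, a suitable monomial times $\sum_\nu|G_\nu|^2$ is a polynomial $G$ with this zero set. Apply Theorem 3.2. Since $z\mapsto(x(w(z)),\lambda(z))$ is a smooth embedding of $\mathbb T^d$, the last assertion follows from Lemma 2.6. ∎

**Remark 3.1** The sets $\mathcal M$ above are compact. They do not change if $\mathbb R^n$ is replaced by a sufficiently large ball or cube. So the examples also exist with a bounded convex feasible set, as assumed in [4], and with no constraint active at any solution.

**Remark 3.2** By Lemma 2.2, a sum of five reciprocals of positive, strictly convex quadratics can attain its maximum along a closed curve. Thus the finiteness theorem for $\sum_ie^{-f_i}$ in [9, 10] does not extend to $\sum_i1/f_i$.

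## IV. Selection by the Aggregate Function

In [4], problem (1.1) is replaced by

$$\min_{x,\ \lambda\in\Lambda}\ \tau\ln\sum_ie^{\lambda_if_i(x)/\tau}\qquad\text{s.t.}\quad\tau\ln\sum_je^{g_j(x)/\tau}\le0,\tag{4.1}$$

where $\tau=\theta t$ tends to zero with the homotopy parameter $t$. Since $\mathcal M$ may be a continuum, we examine which of its points can be limits of solutions of (4.1). Let $\mathcal E(\lambda)=-\sum_i\lambda_i\ln\lambda_i$.

**Proposition 4.1** Assume (H), let the $g_j$ be continuous, and let $\Omega$ be nonempty and compact. Suppose that every point of $\mathcal M$ is strictly feasible. Then every limit point of global minimizers of (4.1), as $\tau\to0^+$, belongs to $\mathcal M$ and minimizes $\mathcal E(\lambda)$ on $\mathcal M$.

Proof: Gibbs' inequality, applied with the probability vector $\ell=\ell(x)$, gives

$$\tau\ln\sum_ie^{\lambda_if_i/\tau}\ge\sum_i\ell_i\lambda_if_i+\tau\mathcal E(\ell)=h+\tau\mathcal E(\ell).$$

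Equality holds exactly at $\lambda_i=(h+\tau\mathcal E(\ell)+\tau\ln\ell_i)/f_i$. These numbers sum to one, and they equal $\ell_i+O(\tau)$ uniformly on $\Omega$. They are therefore positive for small $\tau$.

Let $h_0$ and $\mathcal E_0$ be the minima of $h$ on $\Omega$ and of $\mathcal E$ on $\mathcal M$. The feasible set of (4.1) lies in $\Omega$, and it contains any given strictly feasible point for small $\tau$. So a minimizer $x_\tau$ satisfies

$$h(x_\tau)+\tau\mathcal E(\ell(x_\tau))\le h_0+\tau\mathcal E_0.$$

Since $h(x_\tau)\ge h_0$, we obtain $\mathcal E(\ell(x_\tau))\le\mathcal E_0$ and $h(x_\tau)\to h_0$. ∎

**Example 4.1** Take $d=1$ and $G\equiv0$ in Theorem 3.2, with $\Omega$ a large ball. The optimal weights are exactly

$$\lambda_j=\tfrac15\big(1+2\rho\cos(\vartheta-2\pi j/5)\big),\qquad j=0,\dots,4,\quad 0\le\vartheta<2\pi.$$

Expand $(1+t)\ln(1+t)$ in powers of $t$. After summation over $j$, the powers below the fifth do not depend on $\vartheta$. This gives

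$$\mathcal E=\text{const}+\frac{\rho^5}{10}\cos5\vartheta+O(\rho^6),$$

with the error measured in $C^2$. The function $\mathcal E$ is even and has period $2\pi/5$. For small $\rho$, its minimizers are therefore $\vartheta=\pi/5,\,3\pi/5,\dots,9\pi/5$. Of the whole circle of solutions, only these five can be limits of global minimizers of (4.1).

To conclude, strict convexity and positivity of quadratic objectives make the unconstrained solution set finite when there are at most three objectives. In general, they impose no topological restriction beyond that of being a nonempty real projective algebraic set. Two matters are not settled here. Our construction gives no explicit bound on the dimension $n$. It also does not cover $p=4$: Lemma 2.4 needs an angle greater than $90^\circ$, which a regular pentagon has and a square does not.
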